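# Composition Order and the Length of the Local Markov Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A local Markov property for an acyclic directed mixed graph (ADMG) may contain exponentially many conditional independence relations, and the composition axiom is known to shorten it. This paper determines which classes of distributions allow a short one. The *composition order* $\kappa$ of a class is the largest number of variables, outside the conditioning set, that can be needed to exhibit a conditional dependence. The composition axiom is the case $\kappa=2$. We consider any class that contains some dependence and is closed under relabeling, marginalization and adjoining an independent variable. For the worst $n$-vertex ADMG, the number of m-separations needed to imply the global Markov property within the class is $\Theta(n^\kappa)$ if $\kappa$ is finite, and an explicit list attains this bound. If $\kappa$ is infinite the number is superpolynomial, and it is exponential when the class is also closed under conditioning. We compute $\kappa$ for several models. It is $2\lfloor\log_2 r\rfloor+2$ for mixtures of $r$ nonsingular normal distributions, and $r$ for latent class models with $r\ge2$ classes. Linear structural equation models can therefore be checked with polynomially many independence relations in some non-normal settings.

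## 1 Introduction

Causal models with latent variables, and linear structural equation models (SEMs) with correlated errors, are commonly drawn as ADMGs. The global Markov property of such a graph consists of the conditional independence relations given by m-separation. To check them against data one uses a local Markov property, a subset that implies the rest. The ordered local Markov property of [Richardson, 2003] does this for all distributions, but its length can be exponential.

Two ways of shortening it have been studied. One exploits the graph. [Hu and Evans, 2022] refine the list and construct it in polynomial time under a restriction on the graph. [Jeong *et al.*, 2025] enumerate it with polynomial delay and bound its length exponentially in the size of the largest c-component.

The other exploits the distribution. Assuming the composition axiom, [Kang and Tian, 2005, 2009] obtain one relation per vertex for graphs without mixed directed cycles, extending [Kauermann, 1996]. One relation per missing edge suffices in maximal ancestral graphs for regular normal distributions [Richardson and Spirtes, 2002], and more generally for distributions satisfying composition and intersection [Sadeghi and Lauritzen, 2014].

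The second approach depends on an axiom that is known to hold in rather few families; see [Boege, 2025] and [Amini *et al.*, 2022]. It already fails for a mixture of two normal distributions. It has not been clear whether the axiom is needed for a short list, or what can be done without it.

In this paper we settle the question in the worst case over graphs. Composition is the first level of a hierarchy of axioms, and the lowest level $\kappa$ that a class of distributions satisfies fixes the length of its shortest local Markov property. Our main result, Theorem 4, applies to every class that contains some dependence and is closed under relabeling, marginalization and adjoining an independent variable. The worst-case length is $\Theta(n^\kappa)$ for finite $\kappa$ and superpolynomial otherwise. If the class is also closed under conditioning, there is no growth rate between polynomial and exponential. The lower bounds hold for every list of m-separations, however large the sets in them. The upper bound uses only relations between two single variables, and it needs no positivity assumption.

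We also determine the exponent for the following classes.

| Class of distributions | Exponent $\kappa$ |
|---|---|
| Mixtures of at most $r$ nonsingular normal distributions | $2\lfloor\log_2 r\rfloor+2$ |
| A normal vector plus a linear image of an independent $r$-dimensional vector with finite variances | $\max(2,r)$ |
| Latent class models with at most $r$ classes, $r\ge2$ | $r$ |
| Distributions with at most $N$ support points, $N\ge2$ | $\lfloor\log_2N\rfloor+1$ |

Bounding the order of interactions is an established idea in structure learning. [Margaritis, 2009] uses it for Markov boundaries, and [Marx *et al.*, 2021] use it to weaken faithfulness. To our knowledge it has not been shown to govern the length of Markov properties.

Section 2 gives the definitions and the published results that we use. Section 3 constructs the short list, and Section 4 proves the matching lower bounds. Section 5 computes composition orders. Section 6 applies the results to linear SEMs, and Section 7 concludes.

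## 2 Background

### 2.1 Notation and Definitions

An ADMG $G$ on a set $V$ of $n$ vertices has directed edges $\to$, bi-directed edges $\leftrightarrow$, and no directed cycle. We write $\mathrm{pa}(S)$, $\mathrm{sp}(S)$ and $\mathrm{an}(S)$ for the parents, spouses (bi-directed neighbors) and ancestors of a set $S$, with $S\subseteq\mathrm{an}(S)$. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. Its *sinks* are its vertices with no child in $A$. If $H$ is the set of sinks, then $A=\mathrm{an}(H)$.

The *districts* of $A$ are the connected components of the bi-directed edges in the induced subgraph $G_A$. The one containing $x$ is $\mathrm{dis}_A(x)$. The districts of $V$ are also called *c-components*. A *mixed directed cycle* is a cycle with at least one directed edge, all of whose directed edges point the same way around it.

An inner vertex of a path is a *collider* if both of its edges on the path have arrowheads at it. Disjoint sets $X$ and $Y$ are *m-separated* given $Z$ if every path between them has a non-collider in $Z$ or a collider outside $\mathrm{an}(Z)$.

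Variables take values in standard Borel spaces. For disjoint sets, $I(X,Z,Y)$ means that $X$ and $Y$ are conditionally independent given $Z$. It is true when $X$ or $Y$ is empty. We call this relation *an m-separation* of $G$ if $X$ and $Y$ are m-separated given $Z$. A distribution has the *global Markov property* if it satisfies every m-separation.

Conditional independence is symmetric in $X$ and $Y$, and it satisfies the following rules.

- Decomposition: $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
- Weak union: $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.
- Contraction: $I(X,Z,Y)\ \&\ I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

Only some distributions satisfy the next rule.

- Composition: $I(X,Z,Y)\ \&\ I(X,Z,W)\Rightarrow I(X,Z,Y\cup W)$.

### 2.2 The Ordered Local Markov Property

Fix an ordering $\prec$ in which parents precede their children, and let $\mathrm{pre}(x)=\{v:v\preceq x\}$. Let $A$ be a nonempty ancestral set and $x$ its last vertex, which is a sink. The *Markov blanket* of $x$ is
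$$\mathrm{mb}(x,A)=\big(\mathrm{dis}_A(x)\cup\mathrm{pa}(\mathrm{dis}_A(x))\big)\setminus\{x\}.$$
The *ordered local Markov property* requires, for every such $A$,
$$I\big(\{x\},\ \mathrm{mb}(x,A),\ A\setminus(\mathrm{mb}(x,A)\cup\{x\})\big).\tag{1}$$

**Theorem 1** [Richardson, 2003]. *The ordered local and global Markov properties are equivalent for every distribution.*

The *augmented graph* $A^a$ of an ancestral set $A$ is an undirected graph on $A$. Two vertices are adjacent in it if a path in $G_A$ joins them and all its inner vertices are colliders. Equivalently, both lie in $D\cup\mathrm{pa}(D)$ for some district $D$ of $A$.

**Theorem 2** [Richardson, 2003]. *$X$ and $Y$ are m-separated given $Z$ if and only if $Z$ separates them in $A^a$, where $A=\mathrm{an}(X\cup Y\cup Z)$.*

A sink $z$ of $A$ is not a parent of any vertex of $A$. Its neighbors in $A^a$ are thus the other vertices of $D\cup\mathrm{pa}(D)$, where $D=\mathrm{dis}_A(z)$. In particular, *the neighbors of a sink are pairwise adjacent*.

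### 2.3 Composition of Higher Order

For an integer $k\ge2$, a distribution satisfies **$k$-composition** if, for all disjoint $X,Y,Z$,
$$\big[\,I(X',Z,Y')\text{ for all }X'\subseteq X,\ Y'\subseteq Y\text{ with }|X'|+|Y'|\le k\,\big]\ \Longrightarrow\ I(X,Z,Y).\tag{2}$$
The case $k=2$ is equivalent to the composition axiom. Every distribution on $n$ variables satisfies $n$-composition.

A triple $(X,Z,Y)$ is an *irreducible dependence* if $I(X,Z,Y)$ fails, while $I(X',Z,Y')$ holds for all $X'\subseteq X$ and $Y'\subseteq Y$ with $X'\cup Y'\ne X\cup Y$. Its *order* is $|X|+|Y|$. Thus $k$-composition says that no irreducible dependence has order above $k$.

The standard example is the *parity distribution*, which is uniform on the vectors in $\{0,1\}^k$ with even sum. Any $k-1$ of its coordinates are mutually independent, so it has an irreducible dependence of order $k$.

Let $\mathcal C$ be a class of joint distributions, each on finitely many variables. Its **composition order** $\kappa(\mathcal C)$ is the supremum of the orders of the irreducible dependences in its members. We call $\mathcal C$ *admissible* if

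- it is closed under relabeling and marginalization;
- every member can be extended, within $\mathcal C$, by one more variable independent of the others; and
- the variables of some member are not mutually independent.

We say that $\mathcal C$ is *closed under conditioning* if, for every member and every set $Z$, the conditional distribution of the other variables given $Z=z$ lies in $\mathcal C$ for almost every $z$.

## 3 Reducing the Local Markov Property Assuming $k$-Composition

We now show that $k$-composition lets us ignore every ancestral set with more than $k$ sinks.

Let $A$ be a nonempty ancestral set with set of sinks $H$ and last vertex $x$. The **$k$-wise Markov property** consists of the following relations, as $A$ varies.

(a) If $|H|\le k$ and $H\not\subseteq\mathrm{dis}_A(x)$, let $y$ be the first vertex of $H\setminus\mathrm{dis}_A(x)$, and take
$$I\big(\{x\},\ A\setminus\{x,y\},\ \{y\}\big).\tag{3}$$

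(b) If $|H|\le k-1$ and $H\subseteq\mathrm{dis}_A(x)$, take, for each $y\in A\setminus(\mathrm{mb}(x,A)\cup\{x\})$,
$$I\big(\{x\},\ \mathrm{mb}(x,A)\cup\{v\in A:v\prec y\},\ \{y\}\big).\tag{4}$$

**Theorem 3.** *For every ADMG on $n$ vertices and every $k\ge2$, the $k$-wise Markov property consists of at most $\sum_{j=2}^k\binom nj$ m-separations. For distributions satisfying $k$-composition it is equivalent to the global Markov property.*

**Proof:** In both (3) and (4), the ancestors of the variables involved form the set $A$, and the conditioning set contains all neighbors of $x$ in $A^a$. So these relations are m-separations by Theorem 2.

To count them, assign the set $H$ to (3) and the set $H\cup\{y\}$ to (4). Each assigned set $S$ has between $2$ and $k$ elements. It determines $A=\mathrm{an}(S)$, hence $H$, and in case (b) also $y$. This proves the bound.

Now let $P$ satisfy $k$-composition and the $k$-wise property. We prove by induction on $|A|$ that $P$ satisfies every m-separation whose variables lie in the ancestral set $A$. The empty set is trivial. Let $H$ and $x$ be as above, and assume the claim for all proper ancestral subsets of $A$.

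*Case 1: (a) or (b) applies to $A$.* We first derive (1) for $A$. In case (b) it follows from the relations (4) by repeated contraction.

In case (a), the set $A\setminus\{y\}$ is ancestral. Since $y$ is a sink outside the district of $x$, removing it does not change the Markov blanket of $x$. The induction hypothesis gives
$$I\big(\{x\},\ \mathrm{mb}(x,A),\ A\setminus(\mathrm{mb}(x,A)\cup\{x,y\})\big),$$
and contraction with (3) gives (1).

Relation (1) also holds for each proper ancestral subset of $A$, by induction. Theorem 1, applied to $G_A$, proves the claim.

*Case 2: neither applies.* Then either $|H|>k$, or $|H|=k$ and $H$ lies in one district of $A$. Suppose that some m-separation $I(X,Z,Y)$ within $A$ fails in $P$. Choose it with $|Z|$ smallest and, subject to that, with $|X|+|Y|$ smallest. Shrinking $X$ or $Y$ preserves m-separation, so $(X,Z,Y)$ is an irreducible dependence. Therefore
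$$|X|+|Y|\le k.$$
By the induction hypothesis $\mathrm{an}(X\cup Y\cup Z)=A$, so $H\subseteq X\cup Y\cup Z$.

If $H\subseteq X\cup Y$, then $H=X\cup Y$ and this set lies in one district. A vertex of $X$ would then be adjacent in $A^a$ to a vertex of $Y$, which is impossible. Hence some sink $z$ belongs to $Z$.

The neighbors of $z$ in $A^a$ are pairwise adjacent, so any path through $z$ can bypass it. Thus $Z\setminus\{z\}$ still separates $X$ from $Y$ in $A^a$. It must then also separate $z$ from one of them, say from $Y$. By Theorem 2,
$$I\big(X\cup\{z\},\ Z\setminus\{z\},\ Y\big)$$
is an m-separation. It holds in $P$ by the minimality of $|Z|$. Weak union gives $I(X,Z,Y)$, a contradiction. ∎

For fixed $k$ the list can be produced in polynomial time by running through the sets $H$ of size at most $k$. For $k=2$ it has at most one relation per pair of vertices, like the known pairwise properties.

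As an example, take the graph used in [Kang and Tian, 2005] in which $e\to d$, the vertex $d$ is a parent of $a,b,c$, and $a,b,c$ are pairwise joined by bi-directed edges. Use the ordering $e\prec d\prec a\prec b\prec c$. The 2-wise property is
$$I(\{a\},\{d\},\{e\}),\quad I(\{b\},\{d\},\{e\}),\quad I(\{c\},\{d\},\{e\}),$$
which is their reduced list. The 3-wise property adds
$$I(\{b\},\{a,d\},\{e\}),\quad I(\{c\},\{a,d\},\{e\}),\quad I(\{c\},\{b,d\},\{e\}).$$
The 4-wise property adds $I(\{c\},\{a,b,d\},\{e\})$ and coincides with the ordered local property.

If $G$ has no mixed directed cycle, the relations can be merged. In such a graph the ordering can be chosen so that each c-component is consecutive [Kang and Tian, 2005].

**Corollary 1.** *Let $G$ have no mixed directed cycle, and use such an ordering. Under $k$-composition, the global Markov property is equivalent to the relations*
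$$I\big(\{x\},\ (D\setminus\{x\})\cup\mathrm{pa}(D),\ \mathrm{pre}(x)\setminus(D\cup\mathrm{pa}(D)\cup\mathrm{sp}(D))\big),\tag{5}$$
*where $D$ ranges over the sets of at most $k-1$ vertices that are connected by their own bi-directed edges, and $x$ is the last vertex of $D$.*

**Proof:** No directed edge lies inside a c-component. So the vertices in the c-component of $x$ have no children in $\mathrm{pre}(x)$. It follows that $B=\mathrm{pre}(x)\setminus(\mathrm{sp}(D)\setminus D)$ is ancestral, that $\mathrm{dis}_B(x)=D$, and that (5) is relation (1) for $B$.

Let (a) or (b) apply to $A$, and put $D=\mathrm{dis}_A(x)$. All vertices of $D$ are sinks of $A$, so $|D|\le k-1$ in both cases. Moreover $A\subseteq B$ and $\mathrm{mb}(x,A)=\mathrm{mb}(x,B)$. Hence (5) implies (3) or (4) by decomposition and weak union, and Theorem 3 applies. ∎

For $k=2$ this recovers the bound of one relation per vertex. For every fixed $k$, the list (5) has linear length if each vertex has a bounded number of spouses.

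## 4 The Length of the Shortest Local Markov Property

A *basis* for $G$ relative to $\mathcal C$ is a set of m-separations of $G$ that implies the global Markov property for every member of $\mathcal C$ on $V$. Its relations may involve sets of any size. Let $L_{\mathcal C}(n)$ be the maximum, over ADMGs on $n$ vertices, of the size of a smallest basis.

The next lemma shows that a single irreducible dependence, of any form, forces a long basis.

**Lemma 1.** *Let $\mathcal C$ be admissible. Suppose that some member has an irreducible dependence $(X,Z,Y)$ of order $k$, with $|Z|=m$. Then, for $n\ge2k+m$,*
$$L_{\mathcal C}(n)\ \ge\ \Big\lfloor\frac{n-m}{2k}\Big\rfloor^k.$$

**Proof:** Put $q=\lfloor(n-m)/2k\rfloor$. Number the variables of $X\cup Y$ by $j=1,\dots,k$. Two numbers are on the *same side* if both belong to $X$ or both to $Y$, and on *opposite sides* otherwise.

The graph $G$ has vertices $u_{j,i}$ and $v_{j,i}$ for $j\le k$ and $i\le q$, a set $W$ of $m$ vertices, and enough further vertices to make $n$. Its edges are as follows.

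1. $u_{j,i}\to v_{j,i}$.
2. $v_{j,i}\leftrightarrow v_{j',i'}$ whenever $j\ne j'$ are on the same side.
3. $u_{j,i}\leftrightarrow v_{j',i'}$ whenever $j$ and $j'$ are on opposite sides.
4. $u_{j,i}\leftrightarrow v_{j,i'}$ whenever $i\ne i'$.
5. The vertices of $W$ form a complete DAG, and each is a parent of every vertex outside $W$.

For $p=(i_1,\dots,i_k)\in\{1,\dots,q\}^k$, let $S_p=\{v_{j,i_j}:j\le k\}$ and $U_p=\{u_{j,i_j}:j\le k\}$. Split $S_p$ into its two sides $X_p$ and $Y_p$. Define $P_p$ by placing the variables $X,Y,Z$ on $X_p,Y_p,W$, and adjoining independent variables one at a time on all other vertices. Then $P_p\in\mathcal C$.

*Each $P_p$ violates the global Markov property.* In the ancestral set $S_p\cup U_p\cup W$, one district consists of $X_p$ and the vertices of $U_p$ on the side of $Y$. Another consists of $Y_p$ and the rest of $U_p$. The vertices of $S_p$ are sinks, so the augmented graph has no edge between $X_p$ and $Y_p$. Hence $I(X_p,U_p\cup W,Y_p)$ is an m-separation. It fails in $P_p$, because $U_p$ is independent of all other variables and $I(X,Z,Y)$ fails.

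*An m-separation violated by $P_p$ involves all of $S_p$.* Let $I(X^*,Z^*,Y^*)$ be such an m-separation, and put $T=X^*\cup Y^*\cup Z^*$. Each vertex of $W$ is adjacent to all others, so it lies in neither $X^*$ nor $Y^*$. It is then a common parent of $X^*$ and $Y^*$, so $W\subseteq Z^*$. Discarding the adjoined independent variables, we find that $P_p$ violates
$$I\big(X^*\cap S_p,\ W\cup(Z^*\cap S_p),\ Y^*\cap S_p\big).\tag{6}$$
In particular $X^*$ and $Y^*$ both meet $S_p$. The sets $X_p$ and $Y_p$ are cliques, so neither meets both $X^*$ and $Y^*$. Exchanging $X^*$ and $Y^*$ if necessary,
$$\emptyset\ne X^*\cap S_p\subseteq X_p,\qquad\emptyset\ne Y^*\cap S_p\subseteq Y_p.\tag{7}$$
If $T$ missed a vertex of $S_p$, irreducibility would give $I(X_p\cap T,W,Y_p\cap T)$, and weak union would give (6). Therefore $S_p\subseteq T$.

*No m-separation is violated by two of the $P_p$.* Suppose that the same m-separation is also violated by $P_{p'}$, where $p'=(i'_1,\dots,i'_k)$ and $i'_j\ne i_j$ for some $j$. Then $S_{p'}\subseteq T$ as well, so $u_{j,i'_j}\in\mathrm{an}(T)$.

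By (7), we can choose $x\in S_p$ on the side of $j$ and $y\in S_p$ on the opposite side, with one of them in $X^*$ and the other in $Y^*$. The set $\mathrm{an}(T)$ contains the path
$$x\leftrightarrow v_{j,i_j}\leftrightarrow u_{j,i'_j}\leftrightarrow y,$$
where the first step is omitted if $x=v_{j,i_j}$. So $x$ and $y$ are adjacent in the augmented graph, contradicting Theorem 2.

A basis must contain a relation violated by each $P_p$, and these $q^k$ relations are distinct. ∎

No bi-directed edge of this graph joins a vertex to one of its ancestors. The bound therefore holds already for ancestral graphs.

The next lemma controls the size of the conditioning set in Lemma 1.

**Lemma 2.** *Let $\mathcal C$ be closed under conditioning. For each integer $k$ with $2\le k\le\kappa(\mathcal C)$, some member of $\mathcal C$ has an irreducible dependence $(X,\emptyset,Y)$ of order $k$.*

**Proof:** Let $(X,Z,Y)$ be irreducible of order at least $3$. By symmetry assume $|Y|\ge2$, and take $y\in Y$. We claim that $(X,Z\cup\{y\},Y\setminus\{y\})$ is irreducible.

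It is a dependence, since otherwise contraction with $I(X,Z,\{y\})$ would give $I(X,Z,Y)$. Each smaller relation $I(X',Z\cup\{y\},Y')$ follows from $I(X',Z,Y'\cup\{y\})$ by weak union. This proves the claim.

Repeating this step, we obtain an irreducible dependence $(X,Z,Y)$ of order exactly $k$. The finitely many smaller relations hold given $Z=z$ for almost every $z$. The sets $X$ and $Y$ are dependent given $Z=z$ for a set of $z$ of positive probability. Condition on a value with both properties for which the conditional distribution lies in $\mathcal C$. ∎

**Theorem 4.** *Let $\mathcal C$ be an admissible class with composition order $\kappa$.*

*(i) If $\kappa$ is finite, then $L_{\mathcal C}(n)=\Theta(n^\kappa)$, and the $\kappa$-wise Markov property is a basis for every ADMG.*

*(ii) If $\kappa$ is infinite, then $L_{\mathcal C}(n)$ grows faster than every polynomial.*

*(iii) Suppose that $\mathcal C$ is also closed under conditioning. For finite $\kappa$ and $n\ge2\kappa$,*
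$$\Big\lfloor\frac n{2\kappa}\Big\rfloor^\kappa\le L_{\mathcal C}(n)\le\Big(\frac{en}\kappa\Big)^\kappa.$$
*For infinite $\kappa$ and $n\ge8$, we have $2^{\lfloor n/4\rfloor}\le L_{\mathcal C}(n)\le2^n$.*

**Proof:** The upper bounds follow from Theorem 3, with $k=\kappa$ or $k=n$, and from $\sum_{j\le k}\binom nj\le(en/k)^k$.

For the lower bound in (i), apply Lemma 1 to one fixed irreducible dependence of order $\kappa$. For (ii), apply it to fixed irreducible dependences of arbitrarily large order. For (iii), Lemma 2 lets us take $m=0$, with $k=\kappa$ or $k=\lfloor n/4\rfloor$. ∎

Thus, among admissible classes, bounded composition order is necessary and sufficient for all ADMGs to have bases of polynomial size. The composition axiom holds throughout such a class exactly when bases of size $O(n^2)$ always exist.

## 5 Composition Orders of Statistical Models

We first give a general condition for the order to be finite, and then compute it in four cases. All classes in this section are closed under conditioning. By Lemma 2, we need only consider irreducible dependences with $Z=\emptyset$.

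**Theorem 5.** *Let $\mathcal C$ be a class of distributions of real random vectors that is closed under conditioning. Suppose there is a family $\{Q_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ of distributions on $\mathbb R^2$ with the following properties.*

- *Each $Q_\theta$ has a finite moment generating function near the origin.*
- *Each moment of $Q_\theta$ is a polynomial in $\theta$.*
- *Any two linear combinations of the variables of any member of $\mathcal C$ have joint distribution $Q_\theta$ for some $\theta$.*

*Then $\kappa(\mathcal C)$ is finite.*

**Proof:** For $(u,v)\sim Q_\theta$, put $\delta_{ij}(\theta)=E[u^iv^j]-E[u^i]E[v^j]$. By Hilbert's basis theorem there is a $K\ge2$ such that the polynomials $\delta_{ij}$ with $i+j\le K$ generate the ideal of all of them.

Suppose that $(X,\emptyset,Y)$ is irreducible of order above $K$. Let $u$ be a linear combination of $X$, and $v$ a linear combination of $Y$. For $i+j\le K$, each monomial in the expansion of $u^iv^j$ involves at most $K$ variables. Its expectation factors by irreducibility, so $\delta_{ij}=0$.

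Hence all the $\delta_{ij}$ vanish at the corresponding $\theta$. The moment generating function of $(u,v)$ factors, so $u$ and $v$ are independent. This holds for all such $u$ and $v$, so the characteristic function of $(X,Y)$ factors, a contradiction. ∎

For example, fix $r$ and $\ell$. Consider mixtures of at most $r$ densities, each a nonsingular normal density times a nonnegative polynomial of degree at most $\ell$. Conditioning preserves this form. Any two linear combinations have characteristic function
$$\sum_{h\le r}R_h(t)\exp\big(\mathrm i\,\mu_h^\top t-t^\top\Sigma_ht/2\big),$$
where each $R_h$ is a polynomial of degree at most $\ell$. So Theorem 5 applies.

For exact values we use the following fact. Its proof is the usual doubling argument for null designs; compare [Frankl and Pach, 1983].

**Lemma 3.** *Let $\Delta$ be a nonzero, finitely supported signed measure on a product of sets, and let $t\ge1$. Suppose that $\Delta$ has total mass zero and that all its marginals on fewer than $t$ coordinates vanish. Then $\Delta$ is positive at $2^{t-1}$ or more points.*

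**Proof:** The case $t=1$ is clear. Let $t\ge2$. The support has at least two points, so some coordinate takes two values on it. Restrict $\Delta$ to each of these values. The two restrictions are nonzero, have disjoint supports, and satisfy the hypothesis for $t-1$. Induction completes the proof. ∎

We consider the following classes, with any number of variables.

- $\mathcal T_N$: distributions supported on at most $N$ points.
- $\mathcal M_r$: mixtures of at most $r$ nonsingular multivariate normal distributions.
- $\mathcal L_r$: distributions of finite-valued variables that are mutually independent given a hidden variable with at most $r$ values.
- $\mathcal F_r$: distributions of $As+g$, where $A$ is any matrix, $s$ is any random vector in $\mathbb R^r$ with finite variances, and $g$ is a possibly singular normal vector independent of $s$.

In the ranges of $N$ and $r$ given below, each class is admissible. For $\mathcal T_N$, the adjoined independent variable is a constant. Closure under conditioning is immediate for the first three classes.

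For $\mathcal F_r$, let $R$ be the set of variables outside $Z$. Write $g_R=Mg_Z+g'$ with $g'$ normal and independent of $g_Z$. Then the variables in $R$ equal $(A_R-MA_Z)s+MZ+g'$, and $g'$ is independent of $(s,Z)$. Given $Z$, this again has the required form.

**Theorem 6.** *The composition orders are as follows.*

*(i) $\kappa(\mathcal T_N)=\lfloor\log_2N\rfloor+1$ for $N\ge2$.*

*(ii) $\kappa(\mathcal M_r)=2\lfloor\log_2r\rfloor+2$ for $r\ge1$.*

*(iii) $\kappa(\mathcal L_r)=r$ for $r\ge2$.*

*(iv) $\kappa(\mathcal F_r)=\max(2,r)$ for $r\ge0$.*

**Proof:** For each upper bound, let $(X,\emptyset,Y)$ be an irreducible dependence of order $k$ in a member $P$. Marginalize $P$ to $X\cup Y$, and let $P^0=P_X\otimes P_Y$. Then $P\ne P^0$, but the two agree on every proper subset of the $k$ variables.

(i) Apply Lemma 3 to $P-P^0$ with $t=k$. This measure can be positive only on the support of $P$, so $N\ge2^{k-1}$. The parity distribution attains the bound.

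(ii) A finite normal mixture determines its mixing measure [Yakowitz and Spragins, 1968]. Let $\nu$ and $\nu^0$ be the mixing measures of $P$ and $P^0$. They are measures on a space whose coordinates are the means, variances and covariances.

Each coordinate concerns at most two variables. Any set of fewer than $\lceil k/2\rceil$ coordinates therefore concerns a proper subset of the variables. On that subset $P$ and $P^0$ agree, so the marginals of $\nu$ and $\nu^0$ on those coordinates agree. Lemma 3, applied to $\nu-\nu^0$, gives
$$r\ge2^{\lceil k/2\rceil-1},$$
that is, $k\le2\lfloor\log_2r\rfloor+2$.

For the lower bound, put $t=\lfloor\log_2r\rfloor+1$. If $t=1$, use two correlated normal variables. If $t\ge2$, draw signs $\epsilon_1,\dots,\epsilon_t$ uniformly subject to $\prod_j\epsilon_j=1$. Given the signs, draw $t$ independent bivariate normal pairs with zero means, unit variances and correlations $\epsilon_j/2$. This is a mixture of $2^{t-1}\le r$ normal distributions.

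Let $X$ be the first pair and $Y$ the remaining variables. Deleting any variable makes the sign of its pair irrelevant, and the other $t-1$ signs are independent. So all smaller relations hold. However, the product of all $2t$ variables has mean $2^{-t}$, while the product of the first pair has mean $0$. This dependence is irreducible of order $2t$.

(iii) Let $h$ be the hidden variable, with values of probability zero discarded. For a set $S$ of variables, let $U_S$ be the linear span of the functions $h\mapsto P(S=\alpha\mid h)$. It contains the constants, and $U_\emptyset$ consists of them. For disjoint $S$ and $T$, the space $U_{S\cup T}$ is spanned by the products of elements of $U_S$ and $U_T$. Also, $S$ and $T$ are independent if and only if $U_S$ and $U_T$ are uncorrelated under the distribution of $h$.

Suppose that $U_{S\cup\{x\}}=U_S$ for some $x\in X$ and $S\subseteq X\setminus\{x\}$. Then $U_X=U_{X\setminus\{x\}}$, so $X$ is independent of $Y$, a contradiction. Hence, as the variables of $X$ are added one at a time, the dimension increases at each step. The same holds for $Y$. For $x\in X$ we obtain
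$$\dim U_{X\setminus\{x\}}\ge|X|,\qquad\dim U_Y\ge|Y|+1.$$
The mean-zero parts of these two spaces are orthogonal, and they lie in a space of dimension at most $r-1$. So $(|X|-1)+|Y|\le r-1$, that is, $k\le r$.

For the lower bound, let $h$ be uniform on $r$ distinct points of $(0,1)$. Choose a nonzero function $w(h)$ with $|w|<1/2$ that is orthogonal to all polynomials of degree at most $r-2$. It is not orthogonal to $h^{r-1}$, because the polynomials of degree at most $r-1$ span all functions on $r$ points.

Given $h$, let $y_1,\dots,y_{r-1}$ be Bernoulli with mean $h$, and let $x$ be Bernoulli with mean $1/2+w(h)$, all independent. Then $x$ is independent of any $r-2$ of the $y_j$, but it is correlated with $\prod_jy_j$.

(iv) Suppose that $k>\max(2,r)$. Center the variables, and let $\Sigma$ be their covariance matrix and $\varphi$ their characteristic function. Since $k\ge3$, each variable of $X$ is independent of each variable of $Y$, so $\Sigma_{XY}=0$. Define
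$$\psi(t)=\varphi(t)\exp(t^\top\Sigma t/2),\qquad D(a,b)=\psi(a,b)-\psi(a,0)\psi(0,b),$$
where $t=(a,b)\in\mathbb R^X\times\mathbb R^Y$. Irreducibility says that $D$ is not identically zero, but vanishes whenever some coordinate is zero.

The normal part $g$ cancels from $\psi$, so $\psi(t)$ depends only on $A^\top t$. Since $k>r$, there is a nonzero vector $c=(c_X,c_Y)$ with $A^\top c=0$. Thus $\psi$ is invariant under translation along $c$. We show that the two factors $\psi(a,0)$ and $\psi(0,b)$ are invariant as well.

By symmetry assume $|X|\ge2$. Each $x\in X$ has mean zero and is independent of $Y$. So all partial derivatives of $\psi$ with respect to $a$ vanish at $(0,b)$. The derivative of $\psi$ along $c$ is zero, and therefore $\psi(0,b)$ is invariant along $c_Y$.

If $c_X\ne0$, choose $x\in X$ with $c_x\ne0$. For every $a$ with $a_x=0$ and every real $\lambda$,
$$\psi(a+\lambda c_X,0)=\psi(a,-\lambda c_Y)=\psi(a,0)\,\psi(0,-\lambda c_Y)=\psi(a,0).$$
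Every point of $\mathbb R^X$ has the form $a+\lambda c_X$ with $a_x=0$. So $\psi(a,0)$ is invariant along $c_X$, as it trivially is when $c_X=0$.

It follows that $D$ is invariant along $c$. Every line with direction $c$ meets a coordinate hyperplane, so $D\equiv0$, a contradiction.

For the lower bound with $r\ge2$, let $s$ have the parity distribution, let $A$ be the identity, and let $g$ be standard normal. Adding independent normal noise neither creates nor removes an independence between groups of coordinates, because its characteristic function has no zeros. For $r<2$, use two correlated normal variables. ∎

The logarithmic and linear orders in (i) and (iii) parallel the numbers of moments that identify mixtures of subcubes and of product distributions [Chen and Moitra, 2019].

Part (i) also has an algorithmic consequence. Suppose that a distribution is given as a table of $N\ge2$ rows with rational probabilities. A single relation can be checked in time polynomial in the size of the table. By Theorem 3, the global Markov property for any ADMG can be decided by checking at most $n^{\lfloor\log_2N\rfloor+1}$ relations, and hence in quasi-polynomial time.

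## 6 Applications in Testing Linear SEMs

A linear SEM has the form $v=Cv+\epsilon$, with $I-C$ invertible and with some coordinates of $v$ possibly unobserved. We wish to check whether the observed distribution has the global Markov property for a proposed ADMG. Outside the normal case, the relations must be tested as conditional independences, since these need not agree with vanishing partial correlations. We consider three departures from normality.

**A few non-normal errors.** Suppose that at most $r$ error terms are non-normal. Let them have any joint distribution with finite variances, and let them be independent of the other errors, which are jointly normal and may be correlated. The observed distribution then lies in $\mathcal F_r$. By Theorems 3 and 6, the $\max(2,r)$-wise Markov property is enough. In particular, with at most two non-normal errors the composition axiom still holds, and the reductions of [Kang and Tian, 2005] remain valid.

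**Unobserved groups.** Suppose that the population consists of $r$ unobserved groups, each following its own nonsingular normal SEM. The pooled distribution lies in $\mathcal M_r$. For fixed $r$, the number of relations that is sufficient for every graph, and necessary for some, is $\Theta(n^{2\lfloor\log_2r\rfloor+2})$. For two or three groups this is $\Theta(n^4)$.

As an example, take the graph whose only edges are $a\leftrightarrow b$ and $c\leftrightarrow d$, ordered alphabetically. Consider two equally likely groups. Within each group the pairs $(a,b)$ and $(c,d)$ are independent and normal, with zero means and unit variances. Both correlations are $1/2$ in one group and $-1/2$ in the other.

In the pooled distribution each variable is independent of the opposite pair. So the list obtained from the composition axiom is satisfied, and so is the 3-wise property. Yet
$$E[abcd]=\tfrac14\ne0=E[ab]\,E[cd].$$
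The one further relation in the 4-wise property, $I(\{d\},\{b,c\},\{a\})$, exposes the violation. Theorems 3 and 6 guarantee that, with two groups, no graph requires going beyond the 4-wise property.

**Unrestricted latent errors.** Linearity and independence of the errors do not by themselves allow a polynomial list.

**Corollary 2.** *Let $\mathcal C$ consist of the distributions of linear functions of finitely many independent Poisson variables. Then $L_{\mathcal C}(n)\ge2^{\lfloor(n-1)/4\rfloor}$ for $n\ge9$.*

**Proof:** The class is admissible. For $k\ge2$, take independent Poisson variables $s_\omega$ of mean one, indexed by the vectors $\omega\in\{0,1\}^k$ with even sum. Put
$$z=\sum_\omega s_\omega,\qquad x_j=\sum_\omega\omega_js_\omega\quad(j=1,\dots,k).$$
Given $z=N$, the vector $(x_1,\dots,x_k)$ is a sum of $N$ independent draws from the parity distribution. Any $k-1$ of its coordinates are therefore independent given $z$. Given $z=1$, the coordinate $x_1$ is a nonconstant function of the others. So $(\{x_1\},\{z\},\{x_2,\dots,x_k\})$ is irreducible of order $k$. Apply Lemma 1 with $m=1$ and $k=\lfloor(n-1)/4\rfloor$. ∎

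## 7 Conclusion

For an admissible class of distributions, the composition order is the exact polynomial degree of the shortest local Markov property in the worst case over ADMGs. When the order is infinite, no polynomial bound exists. Normal mixtures, latent class models and linear SEMs with few non-normal errors all have finite order when the number of components, classes or non-normal errors is bounded. They can be checked by a polynomial list even where the composition axiom fails.

The lower bounds concern the worst graph, and a particular graph may need far fewer relations, as Corollary 1 shows. Our results concern exact independence and do not address the power of the individual tests. Two quantities remain undetermined. One is the base of the exponential in Theorem 4(iii). The other is the composition order of linear functions of $r\ge2$ *independent* variables with finite variances. Theorem 6(iv) and the proof of Corollary 2 place it between $\lfloor\log_2r\rfloor+1$ and $r$.
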